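# Learning Small ReLU Networks under Every Distribution by Stochastic Gradient Descent on Wide, Deep and Looped Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an over-parameterized network trained by stochastic gradient descent (SGD) can learn a small ReLU network from noisy labels, under an arbitrary distribution of unit-norm inputs. Kernel methods need resources exponential in a power of $1/\epsilon$ to reach error $\epsilon$. Beyond a single neuron, so does every algorithm known to us. We loop the wide and deep ReLU network of Cao and Gu (2019), so that it reads its own previous output. We prove that one-pass SGD then learns every ReLU network with $k$ hidden units and weights bounded by $B$ from $\exp([\log(B/\epsilon)]^{O_k(1)})$ examples. The bound depends on neither the width nor the input dimension, and the running time has the same form, times the dimension. More generally, the result holds for every fixed continuous semialgebraic function of neural tangent features, followed by an unknown monotone link. The key step is a theorem on polynomials: every continuous semialgebraic function $r$ on a cube admits a polynomial $P$ of degree $\operatorname{polylog}(1/\epsilon)$ with $rP\ge |r|-\epsilon$.

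## 1 Introduction

Networks with many more parameters than training examples are routinely trained to good test accuracy by SGD. A basic test for a theory of this success is the teacher–student problem: if a small network generates noisy labels, can a large network learn them? When the input distribution is arbitrary, the theory of wide networks offers two facts.

- SGD on a sufficiently wide network competes with a kernel class (Daniely, 2017; Allen-Zhu et al., 2019; Arora et al., 2019). Cao and Gu (2019) proved such a bound for ReLU networks of any depth, with a width-independent rate governed by the neural tangent kernel (NTK) of Jacot et al. (2018).
- Kernel classes do not contain small ReLU networks. Approximating even one ReLU neuron can require an exponentially large norm (Yehudai and Shamir, 2019).

The resulting measure of classifiability therefore treats labels produced by a few ReLUs as exponentially hard.

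Leaving the kernel regime has so far helped only in part. One neuron with a monotone activation can be learned in polynomial time (Kalai, 2004; Kakade et al., 2011). For several ReLUs, the distribution-free algorithms of Goel et al. (2017), Goel and Klivans (2019) and Goel et al. (2021) take time exponential in a power of $1/\epsilon$. So does the algorithm of Chen et al. (2021) for deep teachers with Gaussian inputs. For *noiseless* labels, rational approximation gives quasi-polynomial algorithms, as Klivans and Servedio (2008) showed for intersections of halfspaces with a margin. Among recent guarantees for deep networks, Daniely (2026) learns hierarchies whose intermediate values are supplied as labels, and Ren et al. (2026) learn hierarchical staircase functions under the uniform distribution. None of these results gives a subexponential bound when the distribution is arbitrary, the labels are noisy, and the teacher has several unobserved units.

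This paper gives a quasi-polynomial bound in that setting. Our student is the network of Cao and Gu, applied repeatedly with its previous output as an extra input. Their cumulative loss argument implies that its residual becomes uncorrelated with polynomials of the input, on every level set of its own prediction. Our main observation is that, for a small teacher, this property forces the prediction to be correct. The contributions are as follows.

- We bound the expected error of SGD against a class of semialgebraic functions of NTK features. The sample size is quasi-polynomial in the feature norm and $1/\epsilon$.
- We deduce that SGD learns every ReLU network of fixed size in quasi-polynomial time, under every input distribution and with input-dependent label noise. We know of no earlier algorithm of any kind with this guarantee.
- We prove a one-sided analogue of Newman's approximation theorem for all continuous semialgebraic functions. It is what allows the labels to be noisy.

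**Notation.** We write $C,c$ for positive absolute constants that may change between occurrences, and $[N]=\{1,\dots,N\}$. For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. Let $\|P\|_*$ be the least value of $\sum_j\|\mathbf T_j\|_F$ over representations $P(\mathbf x)=\sum_j\langle \mathbf T_j,\mathbf x^{\otimes j}\rangle$. Both norms are submultiplicative. The first bounds $|P|$ on the cube $[-1,1]^d$, and the second bounds $|P|$ on the unit ball. A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. We set $\operatorname{sign}(0)=0$.

## 2 Problem Setup

Examples $(\mathbf x,y)\in\mathbb R^d\times[0,1]$ are drawn from a distribution $\mathcal D$. Let $p^*(\mathbf x)=\mathbb E[y\mid\mathbf x]$. The error of a predictor $p$ is
$$
\operatorname{err}(p)=\mathbb E_{\mathbf x}\,|p(\mathbf x)-p^*(\mathbf x)|.
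$$
For binary labels, thresholding $p$ at $1/2$ gives a 0-1 error within $2\operatorname{err}(p)$ of the Bayes error.

We train with the cross-entropy loss $\ell(a,y)=\log(1+e^a)-ya$. Its derivative in $a$ is $\mu(a)-y$, where $\mu(a)=1/(1+e^{-a})$. The loss is nonnegative, convex and 1-Lipschitz in $a$, with second derivative at most $1/4$.

The base network has depth $L\ge2$, width $m$ and activation $\sigma(a)=\max\{a,0\}$:
$$
f_{\mathbf W}(\mathbf u)=\sqrt m\,\mathbf W_L\,\sigma(\mathbf W_{L-1}\cdots\sigma(\mathbf W_1\mathbf u)\cdots).
$$
One integer $K\ge4$ specifies the loop. Let $\mathcal Z=\{j/K: j\in\mathbb Z,\ |j|\le K^2\}$, and let $\lfloor a\rceil$ be a point of $\mathcal Z$ nearest to $a$. With $\mathbf e_z$ the one-hot code of $z\in\mathcal Z$, put
$$
\mathbf u(\mathbf x,z)=\big(\sqrt{1-2/K}\;\mathbf x,\ \ \mathbf e_z/\sqrt K,\ \ 1/\sqrt K\big).
$$
On input $\mathbf x$, the network starts from $z_0=0$ and makes $K$ passes:
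$$
o_t=f_{\mathbf W}(\mathbf u(\mathbf x,z_{t-1}))/K,\qquad z_t=\lfloor o_t\rceil,\qquad t\in[K]. \tag{2.1}
$$
Its prediction and training loss are
$$
p_{\mathbf W}(\mathbf x)=\frac1K\sum_{t=0}^{K-1}\mu(z_t),\qquad 
\mathcal L_{(\mathbf x,y)}(\mathbf W)=\frac1K\sum_{t=1}^K\ell(o_t,y).
$$
Rounding has derivative zero, so backpropagation treats the states $z_t$ as constants. Feeding back an output without differentiating through it is used in practice under the name of recycling (Jumper et al., 2021).

> **Algorithm 1: SGD for the looped network**
>
> **Input:** number of steps $n$, step size $\eta$.
>
> 1. Sample all weights independently, from $N(0,2/m)$ in $\mathbf W_l^{(1)}$ for $l<L$, and from $N(0,1/m)$ in $\mathbf W_L^{(1)}$.
> 2. For $i=1,\dots,n$, take a fresh example $(\mathbf x_i,y_i)$ and set $\mathbf W^{(i+1)}=\mathbf W^{(i)}-\eta\nabla\mathcal L_{(\mathbf x_i,y_i)}(\mathbf W^{(i)})$.
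>
> **Output:** a uniformly random iterate $\widehat{\mathbf W}\in\{\mathbf W^{(1)},\dots,\mathbf W^{(n)}\}$.

## 3 Main Results

Section 3.1 states the general bound. Section 3.2 applies it to ReLU teachers.

### 3.1 An Expected Error Bound

We make one assumption on the data.

**Assumption 3.1.** Almost surely, $\|\mathbf x\|_2=1$.

Inputs in the unit ball can be brought to this form by appending one coordinate. We use the NTK in the normalization of Cao and Gu (2019).

**Definition 3.2 (Neural tangent kernel).** Let $\kappa(\rho)=[\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)]/\pi$. Starting from $\Sigma^{(1)}=\tilde\Theta^{(1)}=\rho$, define
$$
\Sigma^{(l+1)}=\kappa(\Sigma^{(l)}),\qquad \tilde\Theta^{(l+1)}=\tilde\Theta^{(l)}\kappa'(\Sigma^{(l)})+\Sigma^{(l+1)}.
$$
Put $\Sigma=\Sigma^{(L)}$ and $\Theta=(\tilde\Theta^{(L)}+\Sigma)/2$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\Theta(\langle\mathbf x,\mathbf x'\rangle)$ on the sphere.

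Kernel-regime bounds compare SGD with one element of $\mathcal H$. Our reference class combines several of them nonlinearly.

**Definition 3.3 (Composite neural tangent class).** For $\Phi:\mathbb R^k\to\mathbb R$ and $R\ge1$, let $\mathcal F(\Phi,R)$ consist of all functions
$$
\mathbf x\mapsto\psi\big(\Phi(g_1(\mathbf x),\dots,g_k(\mathbf x))\big),
$$
where $\|g_i\|_{\mathcal H}\le R$ and $\psi:\mathbb R\to[0,1]$ is nondecreasing and 1-Lipschitz.

**Theorem 3.4.** For every continuous semialgebraic $\Phi$ there is a constant $C_\Phi$ with the following property. Let $R\ge1$, $L\ge2$, $\epsilon\in(0,1/2]$, and
$$
Q=\exp\big([\log(RL/\epsilon)]^{C_\Phi}\big).
$$
Let $K\ge Q$ and $m\ge K^{130}$. Under Assumption 3.1, Algorithm 1 with $n=K^{15}$ and $\eta=1/m$ satisfies
$$
\mathbb E\big[\operatorname{err}(p_{\widehat{\mathbf W}})\big]\le \epsilon+Q\inf_{p\in\mathcal F(\Phi,R)}\operatorname{err}(p).
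$$
The expectation is over the initialization, the examples and the choice of iterate.

The second term measures misspecification. It vanishes whenever $p^*\in\mathcal F(\Phi,R)$, however noisy the labels are. Because its coefficient is large, the theorem is mainly a statement about this well-specified case.

**Remark 3.5.** The function $\Phi$ may be any fixed circuit of ReLUs, products, maxima, and normalizations such as $\mathbf a\mapsto\mathbf a/\sqrt{1+\|\mathbf a\|_2^2}$. Constants belong to $\mathcal H$, so the unknown weights of the circuit can be included among the $g_i$. The algorithm is not told $\Phi$ or $\psi$.

**Remark 3.6.** Suppose $\Phi$ is built from its $k$ arguments by maxima and minima. Then the proof gives $\log Q=O_k([\log(RL/\epsilon)]^{2^k})$; see Appendix B.3. In general, $C_\Phi$ comes from real algebraic geometry and is not made explicit. The exponents 15 and 130 are not optimized.

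**Remark 3.7.** The weights stay close to their initial values, so each pass is almost linear in the parameters. The looped predictor is not, because its later inputs depend on those parameters. Appendix A.1 shows that the reference class of Cao and Gu (2019) needs an exponentially large radius for targets covered by Theorem 3.4.

### 3.2 Connection to Learning ReLU Networks

We allow the teacher to have arbitrary feedforward wiring.

**Definition 3.8.** A *$(k,B)$-network* is a function $F(\mathbf x)=\langle\mathbf w_0,\mathbf x\rangle+b_0+\sum_{i=1}^k\omega_{0i}h_i$, where
$$
h_j=\sigma\Big(\langle\mathbf w_j,\mathbf x\rangle+b_j+\sum_{i<j}\omega_{ji}h_i\Big),\qquad j\in[k],
$$
and all of $\|\mathbf w_j\|_2$, $|b_j|$ and $|\omega_{ji}|$ are at most $B$. We take $B\ge1$.

**Corollary 3.9.** For every $k$ there is a constant $C_k$ with the following property. Suppose that Assumption 3.1 holds and $p^*=\psi\circ F$, where $F$ is a $(k,B)$-network and $\psi$ is as in Definition 3.3. For $\epsilon\in(0,1/2]$, take
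$$
K=\Big\lceil\exp\big([\log(BL/\epsilon)]^{C_k}\big)\Big\rceil,\qquad n=K^{15},\qquad m=K^{130},\qquad\eta=1/m.
$$
Then Algorithm 1 achieves $\mathbb E[\operatorname{err}(p_{\widehat{\mathbf W}})]\le\epsilon$ in $d\cdot\operatorname{poly}(K)$ operations.

The choice $\psi=\mu$ gives classification with a logistic teacher. Clipping to $[0,1]$ gives regression with mean-zero noise. Random flips at a fixed rate below $1/2$ are also covered, if the clean labels are the signs of a small network with a margin.

**Remark 3.10.** A polynomial bound in Corollary 3.9 would settle a long-standing problem. An intersection of two halfspaces with margin $\gamma$ is a target of this form, with $k=O(1)$ and $B=O(1/\gamma)$. Even without noise, the best known distribution-free algorithms for that class are quasi-polynomial, and algorithms using only correlational statistical queries cannot be polynomial (Klivans and Servedio, 2008; Diakonikolas et al., 2025).

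## 4 Proof of Main Theory

We state four lemmas and derive the main results from them. The lemmas are proved in Appendix B.

### 4.1 Proof of Theorem 3.4

The first lemma is the main new ingredient.

**Lemma 4.1.** Let $r:[-1,1]^k\to[-1,1]$ be continuous and semialgebraic. There is a constant $C_r$ such that, for every $\epsilon\in(0,1/2]$, some polynomial $P$ satisfies
$$
rP\ge|r|-\epsilon\quad\text{on }[-1,1]^k,
$$
with $\deg P$ and $\log_2\|P\|_1$ both at most $[2\log_2(1/\epsilon)]^{C_r}$.

The polynomial does not approximate $\operatorname{sign}(r)$. It may be very large where its sign is right. Where its sign is wrong, its size must be at most $\epsilon/|r|$.

To apply the lemma to NTK features, we need estimates on the two kernels.

**Lemma 4.2.** We have $\Theta(\rho)=\sum_ja_j\rho^j$ and $\Sigma(\rho)=\sum_jc_j\rho^j$ with $a_j\ge c_j\ge0$. Moreover:

1. $\sum_ja_j\le L$, and $\sum_{j>D}a_j\le6L^2/\sqrt D$ for every integer $D\ge1$.
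2. $c_j\ge L^{-C}(j+1)^{-3}$ for $j=1$ and for all even $j\ge0$.

Together, these lemmas give a polynomial that detects the errors of any constant prediction.

**Lemma 4.3.** In the setting of Theorem 3.4, there are a constant $C'_\Phi$ and a number $1\le A\le\exp([\log(RL/\epsilon)]^{C'_\Phi})$ with the following property. For every $p_0\in\mathcal F(\Phi,R)$ and $p\in[0,1]$, some polynomial $G$ with $\deg G\le A$ and $\|G\|_*\le A$ satisfies
$$
(p_0(\mathbf x)-p)\,G(\mathbf x)\ge|p_0(\mathbf x)-p|-\epsilon\qquad\text{whenever }\|\mathbf x\|_2=1.
$$

The last lemma says that after training, no such family of polynomials detects much error.

**Lemma 4.4.** Let $K\ge L^C$ for a sufficiently large $C$, and let $m,n,\eta$ be as in Theorem 3.4. Fix $A\in[1,K]$ and polynomials $(G_z)_{z\in\mathcal Z}$ with $\deg G_z\le K$ and $\|G_z\|_*\le A$. Let $z_t$ be the states (2.1) computed by $\widehat{\mathbf W}$ on a fresh input $\mathbf x$. Then
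$$
\mathbb E\bigg[\frac1K\sum_{t=0}^{K-1}\big(p^*(\mathbf x)-\mu(z_t)\big)G_{z_t}(\mathbf x)\bigg]\le A^2K^{-1/3}.
$$

This is a form of multicalibration (Hébert-Johnson et al., 2018). The principle that weak learning on level sets implies accuracy goes back to Kalai (2004) and Globus-Harris et al. (2023). Our proof of Lemma 4.4 combines the regret argument of Cao and Gu (2019) with a telescoping step of the kind used in online gradient boosting (Beygelzimer et al., 2015).

**Proof of Theorem 3.4.** Fix $p_0\in\mathcal F(\Phi,R)$. For each $z\in\mathcal Z$, let $G_z$ be given by Lemma 4.3 with $p=\mu(z)$ and accuracy $\epsilon/2$. Since $|G_z|\le A$ on the sphere,
$$
(p^*-\mu(z))G_z\ge|p^*-\mu(z)|-\epsilon/2-(A+1)|p^*-p_0|.
$$
Because $\log(RL/\epsilon)\ge\log4>1$, we can choose $C_\Phi$ so that $Q\ge\max\{L^C,(2A^2/\epsilon)^3\}$. In particular, $K\ge Q\ge A+1$. Convexity of the absolute value and Lemma 4.4 give
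$$
\mathbb E[\operatorname{err}(p_{\widehat{\mathbf W}})]
\le\mathbb E\bigg[\frac1K\sum_{t=0}^{K-1}|p^*-\mu(z_t)|\bigg]
\le A^2K^{-1/3}+\frac\epsilon2+(A+1)\operatorname{err}(p_0).
$$
The right side is at most $\epsilon+Q\operatorname{err}(p_0)$. Take the infimum over $p_0$. ∎

### 4.2 Proof of Corollary 3.9

Regard the $k+1$ affine functions $\langle\mathbf w_j,\mathbf x\rangle+b_j$ and the constants $\omega_{ji}$ as features. By Lemma 4.2, each has $\mathcal H$-norm at most
$$
B(a_0^{-1/2}+a_1^{-1/2})\le BL^C=:R.
$$
The value $F(\mathbf x)$ is obtained from these features by a fixed sequence of sums, products and ReLUs. That sequence defines a continuous semialgebraic function $\Phi_k$ depending only on $k$. Hence $p^*\in\mathcal F(\Phi_k,R)$.

Since $\log(RL/\epsilon)\le C\log(BL/\epsilon)$, Theorem 3.4 applies for a sufficiently large $C_k$. Training makes $nK$ forward and backward passes, each costing $O(m(d+K^2)+Lm^2)$ operations. ∎

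## 5 Conclusions and Future Work

A wide and deep ReLU network that reads its own output learns every fixed-size ReLU teacher in quasi-polynomial time, from noisy labels and under any distribution on the sphere. The same holds for fixed continuous semialgebraic functions of NTK features.

The result is asymptotic, and its exponent grows very quickly with the size of the teacher. It would be useful to know whether $\exp(\operatorname{poly}(k,\log(B/\epsilon)))$ is attainable for teachers with one hidden layer. Our proof also uses the feedback in an essential way. It gives no comparable guarantee for a single feedforward pass.

## Appendix A. Comparison with Recent Results

### A.1 Comparison with Cao and Gu (2019)

The neural tangent random feature class of Cao and Gu consists of linear functions of the fixed feature map $(f_{\mathbf W^{(1)}},m^{-1/2}\nabla f_{\mathbf W^{(1)}})$. The following parity argument, in the spirit of Yehudai and Shamir (2019), limits every class of that kind.

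Let $\mathbf x$ be uniform on $\{\pm d^{-1/2}\}^d$. For $S\subseteq[d]$, let $n_S(\mathbf x)$ count the negative coordinates in $S$, an affine function on this set. For $0\le j\le d$, put
$$
F_{S,j}=\sigma(n_S-j+1)-\sigma(n_S-j)=\mathbb 1\{n_S\ge j\}.
$$
This is a $(2,2d)$-network.

**Proposition A.1.** Let $\boldsymbol\varphi$ be any feature map with $\mathbb E\|\boldsymbol\varphi(\mathbf x)\|^2\le1$. For some target $p^*=\mu\circ F_{S,j}$, every logit $\langle\mathbf w,\boldsymbol\varphi\rangle$ with excess cross-entropy at most $\epsilon_d=1/(3000d^2)$ has $\|\mathbf w\|\ge2^{d/2}/(6d)$.

**Proof.** Let $\Delta=\langle\mathbf w,\boldsymbol\varphi\rangle-F_{S,j}$. Since $\mu'\ge1/10$ on $[-1,2]$, convexity shows that the pointwise excess loss is at least $\min\{\Delta^2,|\Delta|\}/20$. An excess of at most $\epsilon_d$ therefore gives
$$
\mathbb E|\Delta|\le\sqrt{20\epsilon_d}+20\epsilon_d\le1/(6d).
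$$
Suppose the proposition fails. The identity
$$
(-1)^{n_S}=F_{S,0}+2\sum_{j=1}^d(-1)^jF_{S,j}
$$
then approximates each parity, to $L^1$ error $1/2$, using a weight vector of norm less than $2^{d/2}/2$. Thus $\|\mathbb E[(-1)^{n_S}\boldsymbol\varphi]\|>2^{-d/2}$ for all $2^d$ sets $S$. This contradicts Parseval's identity. ∎

Our predictor lies in $[1/(2K),1-1/(2K)]$, because $z_0=0$. For these targets $p^*\in[1/2,3/4]$, so its excess cross-entropy is $O(\log K)\operatorname{err}(p_{\mathbf W})$. For fixed $L$ and large $d$, Corollary 3.9 with $\epsilon=d^{-3}$ therefore reaches expected excess $\epsilon_d$ from $\exp(\operatorname{polylog}d)$ examples. On targets inside the kernel class, the rate of Cao and Gu remains better than ours.

### A.2 Comparison with Rational Approximation

Newman (1964) approximated $|a|$ to error $\epsilon$ by rational functions of degree $O(\log^2(1/\epsilon))$. This underlies the sign representations of Beigel et al. (1995) and Klivans and Servedio (2008), and the approximation of ReLU networks by Telgarsky (2017).

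If $P_1/P_2$ approximates $r$ and $P_2>0$, then $P_1$ has the correct sign away from the zero set of $r$. With noiseless labels, points near that set can be recognized and ignored. With noisy labels they cannot. Moreover, $P_2$ varies by a factor superpolynomial in $1/\epsilon$, so these points may cancel the whole correlation between $r$ and $P_1$. Lemma 4.1 controls their contribution.

## Appendix B. Proofs of Technical Lemmas in Section 4

We use two facts from Bochnak et al. (1998, Proposition 2.6.2 and Corollary 2.6.7).

- *Polynomial growth.* A continuous semialgebraic function on $\mathbb R^k$ is bounded in absolute value by a polynomial.
- *Łojasiewicz inequality.* Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set. If $f=0$ implies $g=0$, then $|g|^q\le C'|f|$ for some integer $q\ge1$ and some $C'\ge1$.

### B.1 Proof of Lemma 4.1

For $\mathbf v\in\mathbb R^N$ and $U\subseteq[N]$, let $\mathbf v_U$ be $\mathbf v$ with the coordinates outside $U$ set to zero. Our building block has a prescribed sign away from the coordinate hyperplanes and is negligible near them. It is constructed in Appendix C.

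**Lemma B.1.** Let $\chi:\{-1,0,1\}^N\to\{-1,0,1\}$, let $\emptyset\ne U\subseteq[N]$, and let $t=2^{-b}$ for an integer $b\ge2$. There is a polynomial $P_U$, with $\deg P_U$ and $\log_2\|P_U\|_1$ at most $23N^5b^2$, such that for every $\mathbf v\in[-1,1]^N$:

1. If $\min_{i\in U}|v_i|<t^{N+1}$, then $|P_U(\mathbf v)|\le t$.
2. If $\min_{i\in U}|v_i|\ge t^{N+1}$ and $\chi(\operatorname{sign}\mathbf v_U)\ne0$, then $\operatorname{sign}P_U(\mathbf v)=\chi(\operatorname{sign}\mathbf v_U)$. If in addition $\min_{i\in U}|v_i|\ge t$, then $|P_U(\mathbf v)|\ge1/t$.

The choice $U=[N]$ alone never makes a significant error, but it detects nothing near the hyperplanes. Smaller sets $U$ handle those points. We choose the scales so that any significant error of one term is outweighed by a term with a larger set.

**Step 1: the sign of $r$ is stable.** The sets $\{r>0\}$ and $\{r<0\}$ are semialgebraic. Hence there are polynomials $\mathbf v=(v_1,\dots,v_N)$, with $N\ge1$, and a map $\chi$ such that
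$$
\operatorname{sign}r=\chi(\operatorname{sign}\mathbf v)\quad\text{on }[-1,1]^k.
$$
Set $\chi=0$ on sign patterns that do not occur. Rescale the polynomials so that $\|v_i\|_1\le1$.

We claim that there is an integer $\nu\ge1$ such that, for all $\delta\in(0,1/2]$, all $U\subseteq[N]$ and all points of the cube,
$$
\left.\begin{array}{l}|v_i|\ge\delta\ \text{ for } i\in U\\ |v_i|<\delta^\nu\ \text{ for } i\notin U\\ |r|\ge\delta\end{array}\right\}
\ \Longrightarrow\ \operatorname{sign}r=\chi(\operatorname{sign}\mathbf v_U). \tag{B.1}
$$
For a pattern $\mathbf s\in\{-1,0,1\}^N$ with support $U$, consider
$$
f=\sum_{i\notin U}|v_i|,\qquad g=\min\Big(\{|r|-\chi(\mathbf s)r\}\cup\{\sigma(s_iv_i):i\in U\}\Big).
$$
If $f=0$ and $s_iv_i>0$ for all $i\in U$, then $\operatorname{sign}\mathbf v=\mathbf s$, so $|r|=\chi(\mathbf s)r$. Thus $f=0$ implies $g=0$, and the Łojasiewicz inequality gives $g^q\le C'f$.

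A point violating (B.1) with $\operatorname{sign}\mathbf v_U=\mathbf s$ has $g\ge\delta$ and $f\le N\delta^\nu$. This is impossible once $\nu>q+\log_2(C'N)$. There are finitely many patterns, so the claim follows.

**Step 2: the polynomial.** Define
$$
b_1=\nu\big(\lceil\log_2(1/\epsilon)\rceil+N+1\big),\qquad b_{j+1}=25\nu N^5b_j^2.
$$
For $j\ge1$, put $t_j=2^{-b_j}$, $\delta_j=t_j^{1/\nu}$ and $M_j=2^{23N^5b_j^2}$. Put $M_0=1$. The sequences $t_j,\delta_j$ decrease, $M_j$ increases, and $t_j\le\delta_j$. Also
$$
\delta_1\le\epsilon2^{-N-1},\qquad \delta_{j+1}M_j\le\delta_1\ \ (j\ge0),\qquad\delta_{j+1}\le t_j^{N+1}\ \ (j\ge1). \tag{B.2}
$$
For nonempty $U$, take $P_U$ from Lemma B.1 with $t=t_{|U|}$. Let $P_\emptyset=\chi(\mathbf 0)$, and set
$$
P=\sum_{U\subseteq[N]}P_U(\mathbf v).
$$
Each term is bounded by $M_{|U|}$ in absolute value. By submultiplicativity, $\log_2\|P\|_1\le b_{N+1}$. Also $\deg P\le b_{N+1}\max_i\deg v_i$. Solving the recursion gives
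$$
b_{N+1}\le\big(100\nu^2N^6\log_2(1/\epsilon)\big)^{2^N}. \tag{B.3}
$$
These are the required size bounds.

**Step 3: large sets make no significant error.** Fix a point of the cube. Let $j\in[N]$ be the largest index such that at least $j$ coordinates satisfy $|v_i|\ge t_j$. If there is no such index, let $j=0$. We show that
$$
rP_U\ge-\delta_1\qquad\text{whenever } h:=|U|\ge j. \tag{B.4}
$$

(a) If $|r|<\delta_{h+1}$, then $|rP_U|\le\delta_{h+1}M_h\le\delta_1$.

(b) If $|v_i|<t_h^{N+1}$ for some $i\in U$, then $|rP_U|\le t_h\le\delta_1$.

(c) Otherwise, $|r|\ge\delta_{h+1}$, and $|v_i|\ge\delta_{h+1}\ge t_{h+1}$ for every $i\in U$. By maximality of $j$, every coordinate outside $U$ satisfies $|v_i|<t_{h+1}=\delta_{h+1}^\nu$. Hence (B.1) gives $\operatorname{sign}r=\chi(\operatorname{sign}\mathbf v_U)$. Lemma B.1, or the definition of $P_\emptyset$, now gives $rP_U>0$.

**Step 4: small sets are outweighed.** Suppose first that $|r|<\delta_{j+1}$. By (B.2), the terms with $|U|<j$ also satisfy $|rP_U|\le\delta_1$. Therefore
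$$
rP\ge-2^N\delta_1\ge|r|-\epsilon.
$$
Now suppose that $|r|\ge\delta_{j+1}$. Choose a set $U^*$ of $j$ coordinates with $|v_i|\ge t_j$, taking $U^*=\emptyset$ if $j=0$. Case (c) applies to $U^*$.

If $j=0$, then $rP_{U^*}=|r|$ and there are no smaller sets. If $j\ge1$, Lemma B.1 gives $rP_{U^*}\ge|r|/t_j$, while (B.2) gives
$$
\sum_{|U|<j}|P_U|\le2^NM_{j-1}\le\frac{2^N\delta_1}{\delta_j}\le\frac1{2t_j}.
$$
In either case, $U^*$ and the sets of smaller size together contribute at least $|r|$ to $rP$. By (B.4), the remaining sets contribute at least $-2^N\delta_1\ge-\epsilon$. ∎

### B.2 Proof of Lemma 4.2

Integrating the series of $\kappa'(\rho)=1/2+\arcsin(\rho)/\pi$ gives
$$
\kappa(\rho)=\frac1\pi+\frac\rho2+\frac1\pi\sum_{i\ge0}\binom{2i}{i}\frac{4^{-i}\rho^{2i+2}}{(2i+1)(2i+2)}.
$$
All coefficients are nonnegative, so the recursions in Definition 3.2 give $a_j\ge c_j\ge0$. They also give $\sum_ja_j=\Theta(1)=(L+1)/2$.

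Let $\rho=\cos\theta\ge0$. Since $\kappa(\rho)\ge\rho$, all the numbers $\Sigma^{(l)}$ and $\kappa'(\Sigma^{(l)})$ lie in $[\max\{0,1-\theta\},1]$. The function $\tilde\Theta^{(L)}$ is a sum of $L$ products, each with at most $L$ such factors. Hence $\Theta(1)-\Theta(\rho)\le L^2\theta$. Take $\rho=1-1/D$. Then $\theta\le3/\sqrt D$ and $1-\rho^j\ge1/2$ for $j>D$, which proves part 1.

For $j=1$ and for even $j$, the $j$-th coefficient of $\kappa$ is at least $1/(\pi(j+1)^3)$. Since $\Sigma=\kappa^{\circ(L-2)}\circ\kappa$, the coefficient $c_j$ is at least this number times
$$
(\kappa^{\circ(L-2)})'(0)=\prod_{l=0}^{L-3}(1-\theta_l/\pi),\qquad\text{where }\cos\theta_l=\kappa^{\circ l}(0).
$$
On $[0,\pi/2]$ we have
$$
\kappa(\cos\theta)-\cos\theta=(\sin\theta-\theta\cos\theta)/\pi\ge c\theta^3.
$$
Thus $\Delta_l=1-\cos\theta_l$ satisfies $\Delta_{l+1}\le\Delta_l-c\Delta_l^{3/2}$, and so $\Delta_{l+1}^{-1/2}\ge\Delta_l^{-1/2}+c/2$. It follows that $\theta_l\le\min\{\pi/2,C/(l+1)\}$. The product is therefore at least $\exp(-\sum_l\theta_l)\ge L^{-C}$, which proves part 2. ∎

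### B.3 Proof of Lemma 4.3

By polynomial growth, there is an integer $\gamma\ge2$ with $|\Phi(\mathbf g)|=O((1+\|\mathbf g\|_\infty)^{\gamma-1})$. On $[-1,1]^{k+2}$, define
$$
r(\boldsymbol\xi,\vartheta,\beta)=C_0^{-1}|\beta|^\gamma\big[\Phi(\boldsymbol\xi/\beta)-\vartheta/\beta\big]\quad(\beta\ne0),\qquad r(\boldsymbol\xi,\vartheta,0)=0.
$$
This function is semialgebraic. It is continuous because $|r|=O(|\beta|)$. Choose $C_0\ge1$ so that $|r|\le1$. Then $r$ depends only on $\Phi$.

Write $p_0=\psi\circ F$, where $F=\Phi(g_1,\dots,g_k)$. By Lemma 4.2, $|g_i|\le RL$. Choose $\bar R\ge RL$, of size $(RL)^{O_\Phi(1)}$, that bounds $|\Phi|$ on $[-RL,RL]^k$.

If $p\notin[\psi(-\bar R),\psi(\bar R)]$, then $p_0-p$ has constant sign, and $G=1$ or $G=-1$ suffices. Otherwise choose $\theta\in[-\bar R,\bar R]$ with $\psi(\theta)=p$, and put
$$
\boldsymbol\zeta(\mathbf x)=(g_1(\mathbf x),\dots,g_k(\mathbf x),\theta,1)/\bar R.
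$$
Since $\psi$ is nondecreasing and 1-Lipschitz, there is $\lambda(\mathbf x)\in[0,1]$ such that
$$
p_0-p=\lambda\,(F-\theta)=\lambda\,C_0\bar R^\gamma\,r(\boldsymbol\zeta).
$$
Apply Lemma 4.1 with accuracy $\epsilon/(2C_0\bar R^\gamma)$. We obtain a polynomial $P$ and a number $1\le b\le[\log(RL/\epsilon)]^{O_\Phi(1)}$ such that $\deg P\le b$, $\|P\|_1\le2^b$, and
$$
(p_0-p)\,P(\boldsymbol\zeta)\ge|p_0-p|-\epsilon/2. \tag{B.5}
$$

It remains to replace the features by polynomials. Each feature has an expansion $g_i=\sum_j\sqrt{a_j}\langle\mathbf T_j,\mathbf x^{\otimes j}\rangle$ with $\sum_j\|\mathbf T_j\|_F^2\le R^2$. By Cauchy–Schwarz and Lemma 4.2, its truncation $\bar g_i$ at degree $D$ satisfies
$$
\|\bar g_i\|_*\le RL,\qquad |g_i-\bar g_i|\le3RLD^{-1/4}.
$$
Take $D=\lceil(6RLb2^b/\epsilon)^4\rceil$, and let $G$ be $P(\boldsymbol\zeta)$ with each $g_i$ replaced by $\bar g_i$. Every argument of $P$ then has $\|\cdot\|_*$-norm at most one. Hence $\|G\|_*\le2^b$ and $\deg G\le bD$.

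On the cube, $P$ is $b2^b$-Lipschitz in the maximum norm, so $|G-P(\boldsymbol\zeta)|\le\epsilon/2$. Together with (B.5), this proves the lemma with $A=bD$. ∎

To obtain Remark 3.6, take instead $r=\Phi$ and $\zeta_i=(g_i-\theta)/(2\bar R)$. A function built from maxima and minima is 1-Lipschitz in the maximum norm. It also commutes with common shifts, positive scalings and taking signs. Thus (B.1) holds for the coordinate functions, with $N=k$, $\chi=\Phi$ and $\nu=1$. The stated exponent follows from (B.3).

### B.4 Proof of Lemma 4.4

Let $\mathbf h(\mathbf u)$ be the last hidden layer at initialization. Let $\mathcal B(\omega)$ be the set of weights within Frobenius distance $\omega$ of $\mathbf W^{(1)}$ in every layer. We use the following published estimates.

**Lemma B.2.** Fix a set $\mathcal U$ of $M$ unit vectors, and let $\delta\in(0,1/2)$.

1. (Cao and Gu, 2019, Lemmas 4.1 and B.3.) Let $\omega\le cL^{-6}(\log m)^{-3}$. With probability at least $1-CML^2e^{-cm\omega^{2/3}L}$, all $\mathbf u\in\mathcal U$, $l\in[L]$ and $\mathbf W,\mathbf W'\in\mathcal B(\omega)$ satisfy $\|\nabla_{\mathbf W_l}f_{\mathbf W}(\mathbf u)\|_F\le C\sqrt m$ and
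$$
|f_{\mathbf W'}(\mathbf u)-f_{\mathbf W}(\mathbf u)-\langle\nabla f_{\mathbf W}(\mathbf u),\mathbf W'-\mathbf W\rangle|\le C\omega^{4/3}L^3\sqrt{m\log m}.
$$
2. (Cao and Gu, 2019, Lemma 4.4.) Let $m\ge CL\log(ML/\delta)$. With probability at least $1-\delta$, we have $|f_{\mathbf W^{(1)}}|\le C\sqrt{\log(M/\delta)}$ on $\mathcal U$.
3. (Daniely et al., 2016, Theorem 3, with a union bound.) Let $\tau\le c/L$ and $m\ge CL^2\tau^{-2}\log(ML/\delta)$. With probability at least $1-\delta$, all $\mathbf u,\mathbf u'\in\mathcal U$ satisfy $|\langle\mathbf h(\mathbf u),\mathbf h(\mathbf u')\rangle-\Sigma(\langle\mathbf u,\mathbf u'\rangle)|\le\tau$.

Condition on the training examples, and let
$$
\mathcal U=\{\mathbf u(\mathbf x_i,z):i\in[n],\ z\in\mathcal Z\}.
$$
This set has at most $3K^{17}$ elements. It is independent of the initialization and contains every input used in training.

Apply Lemma B.2 with $\omega=K^{15}/\sqrt m$, $\tau=K^{-32}$ and $\delta=1/(3K)$. Since $m\ge K^{130}$ and $K\ge L^C$, all three conclusions hold on an event of probability at least $1-1/K$. The linearization error is then at most $CL^3K^{20}m^{-1/6}\sqrt{\log m}\le1$. Steps 1–3 below take place on this event.

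**Step 1: a comparison network.** Write $\mathbf u=(\mathbf u',(u_z)_{z\in\mathcal Z},u'')$, and define
$$
H(\mathbf u)=K^{3/2}\sum_{z\in\mathcal Z}u_z\Big[z+K^{-1/2}G_z\big(\mathbf u'/\sqrt{1-2/K}\big)\Big].
$$
Then $H(\mathbf u(\mathbf x,z))/K=z+K^{-1/2}G_z(\mathbf x)$. Since $(1-2/K)^{-K/2}\le4$, we have $\|H\|_*\le6K^{9/2}$.

Multiply the odd-degree parts of $H$ by $\sqrt K\,u''$, which equals one on $\mathcal U$. The resulting polynomial is even, has degree at most $K+2$, and has $\|\cdot\|_*$-norm at most $6K^5$. By Lemma 4.2, its norm in the RKHS of $\Sigma$ is at most
$$
6K^5L^C(K+3)^{3/2}\le K^7.
$$

Let $\mathbf S$ and $\widehat{\mathbf S}$ be the Gram matrices of $\Sigma$ and of $\mathbf h$ on $\mathcal U$. The values of $H$ on $\mathcal U$ form a vector $\mathbf S^{1/2}\mathbf a$ with $\|\mathbf a\|_2\le K^7$. By the singular value decomposition, there is $\mathbf w$ with $\|\mathbf w\|_2\le K^7$ whose values $\langle\mathbf w,\mathbf h(\mathbf u)\rangle$ form the vector $\widehat{\mathbf S}^{1/2}\mathbf a$. The distance between these vectors is at most
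$$
\|\widehat{\mathbf S}-\mathbf S\|_2^{1/2}K^7\le(3K^{17}K^{-32})^{1/2}K^7\le1.
$$
Obtain $\mathbf W^*$ by adding $\mathbf w^\top/\sqrt m$ to the last layer of $\mathbf W^{(1)}$. Then $\mathbf W^*\in\mathcal B(\omega)$, and for all $i$ and $z$,
$$
\Big|\frac{f_{\mathbf W^*}(\mathbf u(\mathbf x_i,z))}K-z-\frac{G_z(\mathbf x_i)}{\sqrt K}\Big|\le\frac{C\sqrt{\log K}}K. \tag{B.6}
$$

**Step 2: the cumulative loss.** Let $z_{i,t}$ be the states computed by $\mathbf W^{(i)}$ on $\mathbf x_i$. Holding these states fixed, define
$$
\mathcal L_i(\mathbf W)=\frac1K\sum_{t=0}^{K-1}\ell\big(f_{\mathbf W}(\mathbf u(\mathbf x_i,z_{i,t}))/K,\ y_i\big).
$$
Algorithm 1 takes a gradient step on $\mathcal L_i$. Inside $\mathcal B(\omega)$, the gradient has norm at most $C\sqrt m/K$ in each layer. Each layer therefore moves by at most $m^{-1/2}$ per step. By induction, all iterates remain in $\mathcal B(\omega)$.

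Convexity of $\ell$ and the linearization bound give
$$
\mathcal L_i(\mathbf W^{(i)})-\mathcal L_i(\mathbf W^*)\le\langle\nabla\mathcal L_i(\mathbf W^{(i)}),\mathbf W^{(i)}-\mathbf W^*\rangle+1/K.
$$
Expanding $\|\mathbf W^{(i+1)}-\mathbf W^*\|_F^2$ and summing over $i$, we obtain
$$
\frac1n\sum_{i=1}^n\big[\mathcal L_i(\mathbf W^{(i)})-\mathcal L_i(\mathbf W^*)\big]\le\frac{K^{14}}{2\eta mn}+\frac{C\eta Lm}{K^2}+\frac1K\le\frac2K. \tag{B.7}
$$

**Step 3: telescoping over the passes.** For every real $a$, we have $\ell(\lfloor a\rceil,y)\le\ell(a,y)+1/K$. For $|a|\le K$, this follows from Lipschitz continuity. For $|a|>K$, clipping increases the loss by at most $\int_K^\infty(1-\mu)\le e^{-K}$.

Since $\ell\ge0$ and $\ell(z_{i,0},y_i)=\log2$, it follows that
$$
\mathcal L_i(\mathbf W^{(i)})\ge\frac1K\sum_{t=1}^{K}\ell(z_{i,t},y_i)-\frac1K\ge\frac1K\sum_{t=0}^{K-1}\ell(z_{i,t},y_i)-\frac2K.
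$$
Put
$$
\Gamma_i=\frac1K\sum_{t=0}^{K-1}\big(y_i-\mu(z_{i,t})\big)G_{z_{i,t}}(\mathbf x_i).
$$
By (B.6) and the bound $\ell''\le1/4$,
$$
\mathcal L_i(\mathbf W^*)\le\frac1K\sum_{t=0}^{K-1}\ell(z_{i,t},y_i)-\frac{\Gamma_i}{\sqrt K}+\frac{A^2/8+C\sqrt{\log K}}K.
$$
Substituting both estimates into (B.7) gives
$$
\frac1n\sum_{i=1}^n\Gamma_i\le\frac{A^2/8+C\sqrt{\log K}}{\sqrt K}.
$$

**Step 4: expectation.** We always have $|\Gamma_i|\le A$. The exceptional event therefore adds at most $A/K$ to the expectation. For $K\ge L^C$, this gives $\mathbb E[n^{-1}\sum_i\Gamma_i]\le A^2K^{-1/3}$.

The states $z_{i,t}$ depend only on $\mathbf x_i$ and $\mathbf W^{(i)}$, and $\mathbf W^{(i)}$ is independent of $(\mathbf x_i,y_i)$. Inside the expectation, we may thus replace $y_i$ by $p^*(\mathbf x_i)$, and then $\mathbf x_i$ by a fresh input. Averaging over $i$ corresponds to the uniform choice of $\widehat{\mathbf W}$. ∎

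## Appendix C. Proof of Lemma B.1

We begin with a product of Newman's type. Let $I=(N+1)b$ and
$$
q(a)=\prod_{l=0}^{I}(1+2^la)^{2N}\ge0.
$$
For $a\in[t^{N+1},1]$, some $l\le I$ has $2^la\in[1,2]$. For this $l$, the ratio $|1-2^la|/(1+2^la)$ is at most $1/3$. For every other $l$, it is at most one. Hence
$$
q(a)\ge1\quad\text{and}\quad q(-a)\le9^{-N}q(a)\qquad\text{for }a\in[t^{N+1},1]. \tag{C.1}
$$
Define
$$
S_U(\mathbf v)=\sum_{\mathbf s}\chi(\mathbf s)\prod_{i\in U}q(s_iv_i),\qquad V_U(\mathbf v)=\prod_{i\in U}\frac{v_i}t,\qquad P_U=t^{-2}\,S_U\,V_U^{12N^4b},
$$
where $\mathbf s$ ranges over the sign patterns with support exactly $U$.

*Size.* Since $I+2\le3Nb$, we have $\log_2\|q\|_1\le N(I+1)(I+2)\le9N^3b^2$. Thus $\log_2\|S_U\|_1\le10N^4b^2$, and
$$
\log_2\|P_U\|_1\le2b+10N^4b^2+12N^5b^2\le23N^5b^2.
$$
The degree is at most $2N^2(I+1)+12N^5b\le23N^5b^2$.

*Part 1.* If $|v_i|<t^{N+1}$ for some $i\in U$, then $|V_U|\le t^{N+1-|U|}\le t$. Since $|S_U|\le t^{-10N^4b}$, we get $|P_U|\le t^{2N^4b-2}\le t$.

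*Part 2.* Put $\Pi=\prod_{i\in U}q(|v_i|)\ge1$. The pattern $\mathbf s=\operatorname{sign}\mathbf v_U$ contributes $\chi(\mathbf s)\Pi$ to $S_U$. By (C.1), all other patterns together contribute at most
$$
\big[(1+9^{-N})^N-1\big]\Pi\le\Pi/2
$$
in absolute value. Hence $S_U$ has sign $\chi(\mathbf s)$, and $|S_U|\ge1/2$. The power of $V_U$ is even and $V_U\neq0$, so $P_U$ has the same sign. If $|v_i|\ge t$ for all $i\in U$, then $|V_U|\ge1$, and $|P_U|\ge t^{-2}/2\ge1/t$. ∎
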